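# Non-conservative Robust Tracking over Multi-step Predictors from Noisy Historical and Recent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Turan, Guo and Ferrari-Trecate reduced worst-case tracking from input-output data to a semidefinite program (SDP) without loss, assuming noiseless historical data. We remove this assumption for plants of known order, taking the worst case over all linear multi-step predictors that explain the data. If one quadratic matrix inequality bounds the historical and online noise together, and the cost is evaluated on measured outputs, we obtain an exact SDP. It applies whenever the feasible outputs form a bounded set, its size is independent of the amount of data, and it covers the earlier problem as a special case. If the two noises have separate bounds and the cost is evaluated on noiseless outputs, we solve the problem to any accuracy in polynomial time, given a signal-to-noise condition and a positive definite input weight. The predictors need not be time-invariant. Restricting them to time-invariant models makes both problems NP-hard.

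**Keywords:** data-driven control, robust control, reference tracking, errors in variables, linear matrix inequalities.

## 1. Introduction

Recorded trajectories of a linear time-invariant (LTI) system can replace a parametric model in prediction and control (Willems et al., 2005; Markovsky and Rapisarda, 2008). Xu et al. (2021a) used this fact to express a min-max tracking problem exactly by linear matrix inequalities (LMIs). In their setting the recent outputs, which fix the initial condition, are noisy, while the historical data, which represent the system, are exact. They left noise in the historical data to future work. The extension in Xu et al. (2021b) adds constraints and actuator disturbances and shrinks the LMI, but also assumes exact historical data.

Several later designs tolerate noisy historical data. Huang et al. (2023) robustify data-enabled predictive control against perturbed data matrices and bound the realized cost. Bharadwaj et al. (2025) take the worst case over a ball of subspaces around an estimate, with the initial condition imposed by a penalty. Xie et al. (2024) minimize an upper bound on the worst-case cost from input-state data, and Wang and Angeli (2026) use tubes. Exact descriptions of all models consistent with noisy data have been used for feedback synthesis (van Waarde et al., 2023; Bisoffi et al., 2024), and for worst-case optimization of a function with noiseless regressors (Eising and Cortés, 2023). To our knowledge, none of these works gives the exact min-max tracking cost when the historical and recent input-output data are both noisy.

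The difficulty is that the uncertain model multiplies the uncertain initial condition, and that the consistent models are defined by a rank constraint. We show that, under a joint noise bound, all of this uncertainty reduces to a single scalar quadratic inequality. For a plant of known order, our results are the following.

1. With a joint noise bound and a cost on measured outputs, the min-max problem is equivalent to an SDP whenever the feasible outputs are bounded. Boundedness has a necessary and sufficient data-based test (Theorem 10). Zero historical noise recovers the problem of Xu et al. (2021a).
2. With separate noise bounds and a cost on noiseless outputs, the problem is convex and solvable to any accuracy in polynomial time, given a signal-to-noise condition and a positive definite input weight (Theorem 13).
3. Both results are exact over multi-step predictors. This class contains the plant, but does not impose time invariance or causality within the horizon. Over LTI models alone, both problems are NP-hard (Theorem 15).

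The indefinite factorization we use comes from van der Veen (1996), who described the minimal-rank approximants of a matrix within a spectral-norm tolerance. The final LMI step is that of robust least squares (El Ghaoui and Lebret, 1997). The new steps are the exact descriptions of the feasible trajectories and the convex designs that follow from them.

Section 2 collects preliminaries, Section 3 states the problems and Section 4 solves them. Section 5 gives an example and Section 6 concludes.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. A contraction is a matrix of norm at most one. We write $\sigma_d(X)$ for the $d$th largest singular value, $X^\dagger$ for the pseudoinverse, $\mathcal N(X)$ for a basis matrix of $\ker X$, and $\mathrm{col}$ for vertical stacking. For symmetric $N$, $\pi(N)$ is the number of positive eigenvalues. A subspace is *$N$-nonpositive* if $x^\top Nx\le0$ on it. Empty matrices are allowed.

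## 2. Preliminaries on Data-driven Prediction

The plant is an unknown observable system of known order $n$,

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$

with $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Fix a horizon $T_e$ and a length $T_{\rm ini}$ that is at least the lag, so that the $T_{\rm ini}$-step observability matrix has rank $n$. Put $L=T_{\rm ini}+T_e$ and $q=(m+p)L$. A *window* is a vector

$$v=\mathrm{col}(v_p,u,y)\in\mathbb R^q,\qquad v_p=\mathrm{col}(u_{\rm ini},y_{\rm ini}),$$

where $v_p$ holds the first $T_{\rm ini}$ samples and $(u,y)$ the last $T_e$. We write $z=\mathrm{col}(v_p,u)$, $d_p=mT_{\rm ini}+n$ and $d=d_p+mT_e$.

**Definition 1.** A *(multi-step) predictor* is the graph $\mathcal S\subseteq\mathbb R^q$ of a linear map $\mathcal S_p\times\mathbb R^{mT_e}\to\mathbb R^{pT_e}$, where $\mathcal S_p\subseteq\mathbb R^{(m+p)T_{\rm ini}}$ is a subspace of dimension $d_p$.

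Every predictor has dimension $d$. The length-$T_{\rm ini}$ trajectories of (1) form a subspace $\mathcal B_p$ of dimension $d_p$, and each of them determines the state. Hence the length-$L$ trajectories of (1) form a predictor $\mathcal B$.

The *historical* data form a matrix $H=\mathrm{col}(U_p,Y_p,U_f,Y_f)$ whose columns are recorded windows, and we set $H_z=\mathrm{col}(U_p,Y_p,U_f)$. The columns may come from separate experiments, or from one record, in which case $H$ consists of Hankel matrices. If that record is noiseless, the plant is controllable and the input is persistently exciting of order $L+n$, then $\mathrm{range}(H)=\mathcal B$ (Willems et al., 2005).

We need two standard facts.

**Lemma 2.** Let $X$ and $\Gamma$ have $q$ rows, and let $\mathcal S\subseteq\mathbb R^q$ be a subspace. There is a contraction $\Xi$ with $\mathrm{range}(X-\Gamma\Xi)\subseteq\mathcal S$ if and only if $\mathcal S^\perp$ is $(XX^\top-\Gamma\Gamma^\top)$-nonpositive.

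*Proof.* By Douglas (1966), $X_1=X_2\Xi$ for some contraction $\Xi$ if and only if $X_1X_1^\top\le X_2X_2^\top$. Take $X_1=\Pi X$ and $X_2=\Pi\Gamma$, where $\Pi$ is the orthogonal projector onto $\mathcal S^\perp$. ∎

**Lemma 3.** Let $N\in\mathbb R^{q\times q}$ be symmetric.

(a) The largest dimension of an $N$-nonpositive subspace is $q-\pi(N)$. Within any subspace $\mathcal V$, every $N$-nonpositive subspace extends to one of the largest dimension available in $\mathcal V$.

(b) A vector $v$ is orthogonal to some $N$-nonpositive subspace of dimension $q-\pi(N)$ if and only if it belongs to
$$\mathcal C(N):=\{N\lambda:\ \lambda^\top N\lambda\ge0\}.$$

*Proof.* Write $N=T\,\mathrm{diag}(I,-I,0)\,T^\top$ with $T$ invertible, and use the coordinates $T^\top x=\mathrm{col}(a,b,c)$. On a nonpositive subspace we have $\|a\|\le\|b\|$. Thus $a=\Xi b$ for a linear contraction $\Xi$, which we extend by zero on the orthogonal complement of its domain. The subspace then lies in
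$$\mathcal K_\Xi=\{\mathrm{col}(\Xi b,b,c):\ b,c\text{ arbitrary}\},$$
which is nonpositive and has dimension $q-\pi(N)$. The same argument applies to the quadratic form restricted to $\mathcal V$. This proves (a).

The vector $v=T\,\mathrm{col}(a',b',c')$ is orthogonal to $\mathcal K_\Xi$ exactly when $c'=0$ and $b'=-\Xi^\top a'$. Such a contraction exists exactly when $c'=0$ and $\|b'\|\le\|a'\|$, which means $v\in\mathcal C(N)$. ∎

## 3. Problem Formulation

Given the *recent* data $v_p$, a reference $r$ and weights $Q,R\ge0$, we choose $u$ to minimize the worst value of

$$\mathrm{LQTE}(u,y)=\sum_{k=0}^{T_e-1}\left(\|y_k-r_k\|_Q^2+\|u_k\|_R^2\right).$$

Let $W$ be the noise in $H$, and let $w$ be the noise in the online window $v=\mathrm{col}(v_p,u,y)$, which consists of commanded inputs and measured outputs. Given a matrix $\Gamma$ and a number $\rho\ge0$, we call $(W,w)$ *admissible* if

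$$W=\rho\Gamma\Delta,\qquad w=\Gamma\delta,\qquad \big\|[\Delta\ \ \delta]\big\|\le1\tag{2}$$

for some $\Delta$ and $\delta$. For $\rho>0$, this is the quadratic matrix inequality
$$\rho^{-2}WW^\top+ww^\top\le\Gamma\Gamma^\top .$$
The matrix $\Gamma$ is arbitrary, so inputs and outputs may both be noisy, and zero rows mark exact signals. The number $\rho$ scales the historical noise relative to the online noise.

**Definition 4.** A subspace $\mathcal S$ *explains* $v$ if $\mathrm{range}\,[H-W\ \ v-w]\subseteq\mathcal S$ for some admissible $(W,w)$. The window $v$ is *feasible* if a subspace of dimension $d$ explains it. The set of feasible outputs is
$$\mathcal Y(u)=\{y:\ \mathrm{col}(v_p,u,y)\text{ is feasible}\}.$$

Theorem 10 shows that, when $\mathcal Y(u)$ is bounded, allowing only predictors in this definition gives the same set.

**Problem P1:** Minimize $F_1(u)=\sup_{y\in\mathcal Y(u)}\mathrm{LQTE}(u,y)$.

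For P1 we assume throughout that the data come from the plant. That is, some admissible $(W,w)$ satisfies

$$\mathrm{range}(H-W)\subseteq\mathcal B,\qquad v_p-w_p\in\mathcal B_p,\tag{3}$$

where $w_p$ is the past part of $w$. Since the plant accepts every input, (3) implies that $\mathcal Y(u)\ne\emptyset$ for every $u$.

**Remark 5.** Xu et al. (2021a) assume that $\mathrm{range}(H)=\mathcal B$ and that the only noise is an error $\omega$ in $y_{\rm ini}$ with

$$\begin{bmatrix}1\\ \omega\end{bmatrix}^\top\begin{bmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{12}^\top&\Phi_{22}\end{bmatrix}\begin{bmatrix}1\\ \omega\end{bmatrix}\ge0,\qquad\Phi_{22}<0.\tag{4}$$

This set is an ellipsoid $\{\omega_c+\Gamma_0\delta:\|\delta\|\le1\}$. After subtracting $\omega_c$ from $y_{\rm ini}$, their problem is P1 with $\rho=0$ and $\Gamma=\mathrm{col}(0,\Gamma_0,0,0)$.

**Remark 6.** Model (2) imposes no Hankel structure on $W$. If a single record has noise sequence $\bar w$, then $\|W\|^2\le L\|\bar w\|^2$. The energy bound $L\|\bar w\|^2/\rho^2+\|w\|^2\le\sigma^2$ therefore implies (2) with $\Gamma=\sigma I$, and $F_1$ is a guaranteed upper bound on the cost for such noise.

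Our second problem keeps the online noise model (4) and adds an independent bound on the historical noise,

$$WW^\top\le\rho^2\Gamma\Gamma^\top.\tag{5}$$

A *scenario* is a pair $(\mathcal S,\omega)$ with two properties:

- $\mathcal S$ is a predictor containing $\mathrm{range}(H-W)$ for some $W$ satisfying (5).
- $\omega$ satisfies (4), and $\check v_p:=\mathrm{col}(u_{\rm ini},y_{\rm ini}-\omega)$ lies in $\mathcal S_p$.

The noiseless response of a scenario to $u$ is the unique $y$ with $\mathrm{col}(\check v_p,u,y)\in\mathcal S$. For the next problem we assume that $\mathcal B$ and the actual noise form a scenario.

**Problem P2:** Minimize $F_2(u)$, the supremum of $\mathrm{LQTE}(u,y)$ over the responses of all scenarios.

## 4. Robust Controller Design

Subsection 4.1 describes the feasible windows by one quadratic inequality. Subsection 4.2 fixes the recent data and the input in this description, and Subsection 4.3 solves P1. Subsection 4.4 treats P2, and Subsection 4.5 treats time-invariant models. Throughout,

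$$N=HH^\top-\rho^2\Gamma\Gamma^\top.$$

### 4.1 Feasible Trajectory Parameterization

For $\rho>0$, the spectral decomposition of $N$ gives

$$N=H_+H_+^\top-\rho^2H_-H_-^\top,\qquad [H_+\ \ H_-]\text{ of full column rank}.\tag{6}$$

For $\rho=0$, choose factors of full column rank with $H_+H_+^\top=HH^\top$ and $H_-H_-^\top=\Pi\Gamma\Gamma^\top\Pi$, where $\Pi$ is the orthogonal projector onto $\mathrm{range}(H)^\perp$. Then (6) holds again. In both cases $H_+$ has $\pi(N)$ columns.

**Lemma 7.** We have $\pi(N)\le d$. If $\pi(N)<d$, every window is feasible. If $\pi(N)=d$, a window $v$ is feasible if and only if there are $g$ and $\xi$ with

$$v=H_+g+H_-\xi,\qquad\|\xi\|^2\le1+\rho^2\|g\|^2.\tag{7}$$

*Proof.* Let $\rho>0$ and put $N_v=N+\rho^2vv^\top$. Lemma 2 with $X=[H/\rho\ \ v]$ gives

$$\mathcal S\text{ explains }v\iff\mathcal S^\perp\text{ is }N_v\text{-nonpositive}.\tag{8}$$

By Lemma 3(a), $v$ is feasible if and only if $\pi(N_v)\le d$. Feasible windows exist by (3), and $\pi(N)\le\pi(N_v)\le\pi(N)+1$. This proves the first two claims.

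Now let $\pi(N)=d$. If $v\notin\mathrm{range}[H_+\ H_-]$, then $[H_+\ H_-\ v]$ has full column rank. Hence $\pi(N_v)=d+1$, and $v$ is infeasible. Otherwise write $v=H_+g+H_-\xi$, and put $a=\mathrm{col}(\rho g,\xi)$ and $J=\mathrm{diag}(I_d,-I)$. Then

$$N_v=[H_+\ \ \rho H_-]\,(J+aa^\top)\,[H_+\ \ \rho H_-]^\top.$$

Counting positive eigenvalues through the two Schur complements of a bordered matrix gives

$$\pi(N_v)=\pi(J+aa^\top)=\pi\left(\begin{bmatrix}J&a\\a^\top&-1\end{bmatrix}\right)=d+\pi(-1-a^\top Ja).$$

Thus $v$ is feasible exactly when $1+a^\top Ja\ge0$, which is (7).

Let $\rho=0$. Then $\pi(N)=\mathrm{rank}\,H\le d$ by (3). If the rank is below $d$, then $\mathrm{rank}[H\ v]\le d$ for every $v$. If it equals $d$, the explaining subspace must be $\mathrm{range}(H)$. Feasibility then means that $\Pi v=\Pi\Gamma\delta$ for some $\|\delta\|\le1$. Since $\Pi\Gamma$ and $H_-$ map their unit balls onto the same ellipsoid, this is (7). ∎

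### 4.2 Transformation of the Performance Specifications

Partition $[H_+\ H_-]=\mathrm{col}(Z_1,Z_2)$, where $Z_2$ consists of the last $pT_e$ rows, and define

$$\Sigma=\mathrm{diag}(-\rho^2I_{\pi(N)},\,I),\qquad M=\mathcal N(Z_1),\qquad\Omega=M^\top\Sigma M.$$

Our test on the data is

$$\pi(N)=d\quad\text{and}\quad\Omega>0,\tag{9}$$

where the second condition is void if $\ker Z_1=\{0\}$. When (9) holds, set

$$K=(I-M\Omega^{-1}M^\top\Sigma)Z_1^\dagger,\qquad P=Z_2K,\qquad B_w=Z_2M\Omega^{-1/2}.$$

With $z=\mathrm{col}(v_p,u)$, define the symmetric matrix $\Psi$ by the following identity in $u$:

$$\begin{bmatrix}1\\u\end{bmatrix}^\top\Psi\begin{bmatrix}1\\u\end{bmatrix}=1-z^\top K^\top\Sigma Kz.$$

**Lemma 8.** If (9) fails, then $\mathcal Y(u)$ is unbounded for every $u$. If (9) holds, then $\Psi\ge0$ and

$$\mathcal Y(u)=\{Pz+B_w\zeta:\ \|\zeta\|\le\|h(u)\|\},\qquad h(u)=\Psi^{1/2}\,\mathrm{col}(1,u).\tag{10}$$

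*Proof.* If $\pi(N)<d$, then $\mathcal Y(u)=\mathbb R^{pT_e}$ by Lemma 7. Let $\pi(N)=d$. With $\theta=\mathrm{col}(g,\xi)$, the same lemma gives

$$\mathcal Y(u)=\{Z_2\theta:\ Z_1\theta=z,\ \ \theta^\top\Sigma\theta\le1\}.\tag{11}$$

By (3), some $\theta$ satisfies these constraints.

Suppose that $\Omega$ is not positive definite. Choose a nonzero $\mu\in\ker Z_1$ with $\mu^\top\Sigma\mu\le0$, with its sign such that $\theta^\top\Sigma\mu\le0$. Then $\theta+s\mu$ satisfies the constraints for every $s\ge0$. Full column rank in (6) gives $Z_2\mu\ne0$, so $\mathcal Y(u)$ is unbounded.

Suppose that $\Omega>0$. Since $z\in\mathrm{range}(Z_1)$, we have $Z_1Kz=z$. The solutions of $Z_1\theta=z$ are therefore $\theta=Kz+M\Omega^{-1/2}\zeta$ with $\zeta$ free. Because $M^\top\Sigma K=0$,

$$\theta^\top\Sigma\theta=z^\top K^\top\Sigma Kz+\|\zeta\|^2.$$

The inequality in (11) becomes $\|\zeta\|^2\le\mathrm{col}(1,u)^\top\Psi\,\mathrm{col}(1,u)$. As $\mathcal Y(u)$ is nonempty for every $u$, the right side is nonnegative for every $u$. Homogeneity and continuity give $\Psi\ge0$, and (10) follows. ∎

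Although (7) is an indefinite inequality, the radius in (10) is the norm of an affine function of $u$. This makes the design convex. With $\bar Q=I\otimes Q$ and $\bar R=I\otimes R$, put

$$e(u)=\begin{bmatrix}\bar Q^{1/2}(Pz-r)\\ \bar R^{1/2}u\end{bmatrix},\qquad E=\begin{bmatrix}\bar Q^{1/2}B_w\\0\end{bmatrix}.$$

Under (9), we then have

$$F_1(u)=\max_{\|\zeta\|\le\|h(u)\|}\|e(u)+E\zeta\|^2.\tag{12}$$

A simple sufficient condition for (9) is the signal-to-noise condition

$$\eta:=\sigma_d(H_z)-\rho\|\Gamma\|>0.\tag{13}$$

It holds for all sufficiently small $\rho$ if the noiseless historical windows span $\mathcal B$.

**Lemma 9.** Assume (13) and put $\kappa=(\|H\|+\rho\|\Gamma\|)/\eta$. Suppose that a subspace $\mathcal S$ of dimension $d$ contains $\mathrm{range}(H-W)$ for some $W$ satisfying (5). Then $\|y\|\le\kappa\|z\|$ for all $\mathrm{col}(z,y)\in\mathcal S$. In the setting of P1, (13) implies (9).

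*Proof.* Let $\hat H=H-W$, with upper block $\hat H_z$. Then $\sigma_d(\hat H_z)\ge\eta$ and $\mathrm{rank}\,\hat H\le d$. Hence the two matrices have rank $d$ and the same kernel, and $\mathcal S=\mathrm{range}(\hat H)$. Write $\mathrm{col}(z,y)=\hat Hg$ with $g$ orthogonal to that kernel. Then $\|z\|\ge\eta\|g\|$ and $\|y\|\le(\|H\|+\rho\|\Gamma\|)\|g\|$, which gives the bound.

In P1, apply this bound to $v-w$ and use $\|w\|\le\|\Gamma\|$. It follows that $\mathcal Y(u)$ is bounded, so (9) holds by Lemma 8. ∎

### 4.3 Main Result

**Theorem 10.** Let the data satisfy (3) under the noise model (2), with any $\Gamma$ and any $\rho\ge0$.

(a) If (9) fails, then $\mathcal Y(u)$ is unbounded for every $u$. In particular, $F_1\equiv+\infty$ when $Q>0$.

(b) If (9) holds, then P1 has the same optimal value and the same optimal inputs as the SDP

$$\min_{u,\ \gamma,\ t,\ \alpha\ge0}\ \gamma\qquad\text{s.t.}\qquad\begin{bmatrix}t&h(u)^\top\\h(u)&tI\end{bmatrix}\ge0,\qquad\begin{bmatrix}\gamma-\alpha&0&e(u)^\top\\0&\alpha I&tE^\top\\e(u)&tE&I\end{bmatrix}\ge0.\tag{14}$$

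More precisely, $F_1(u)\le\gamma$ if and only if both LMIs hold for some $t$ and some $\alpha\ge0$.

(c) If (9) holds, every feasible window $\mathrm{col}(v_p,u,y)$ is explained by a predictor with $\mathcal S_p=\mathcal B_p$. In particular, such a predictor and an admissible noise attain $F_1(u)$.

*Proof.* Part (a) is contained in Lemma 8.

(b) The first LMI states that $t\ge\|h(u)\|$. By a Schur complement, the second states that

$$\gamma-\|e(u)+tE\zeta\|^2-\alpha(1-\|\zeta\|^2)\ge0\quad\text{for all }\zeta.$$

The S-lemma (Pólik and Terlaky, 2007) says the following for quadratic functions $f_0,f_1$ with $f_1$ positive somewhere: $f_0\ge0$ on $\{f_1\ge0\}$ if and only if $f_0-\alpha f_1\ge0$ everywhere for some $\alpha\ge0$. Take $f_1=1-\|\zeta\|^2$. For $t\ge0$, the second LMI then holds for some $\alpha\ge0$ exactly when

$$\max_{\|\zeta\|\le t}\|e(u)+E\zeta\|^2\le\gamma.$$

The left side is nondecreasing in $t$, and by (12) it equals $F_1(u)$ at $t=\|h(u)\|$. This proves (b).

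(c) If $\rho=0$, the explaining subspace is $\mathrm{range}(H)=\mathcal B$. Let $\rho>0$, and let $v=\mathrm{col}(v_p,u,y)$ be feasible, so that $\pi(N_v)=d$. By (3), the subspace $\mathcal T=\mathcal B_p\times\mathbb R^{(m+p)T_e}$ explains $v$. By (8) and Lemma 3(a), $\mathcal T^\perp$ extends to an $N_v$-nonpositive subspace $\mathcal K$ of dimension $q-d$. Hence $\mathcal S=\mathcal K^\perp$ lies in $\mathcal T$, has dimension $d$ and explains $v$.

If $\mathrm{col}(0,0,y')\in\mathcal S$, then $y+sy'\in\mathcal Y(u)$ for all real $s$. Boundedness of $\mathcal Y(u)$ forces $y'=0$. The projection of $\mathcal S$ into $\mathcal B_p\times\mathbb R^{mT_e}$ is thus injective. Both spaces have dimension $d$, so it is bijective and $\mathcal S$ is a predictor. Finally, the supremum $F_1(u)$ is attained because the set (10) is compact. ∎

**Remark 11.** Since $Z_2$ is injective on $\ker Z_1$, the matrix $E$ has at most $pT_e$ columns. The LMIs in (14) therefore have sizes $mT_e+2$ and at most $(m+2p)T_e+1$, however long the record is. In the setting of Remark 5, condition (13) holds automatically, so Theorem 10 covers every instance of the main theorem of Xu et al. (2021a).

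**Remark 12.** Constraints can be added without loss. To impose $\|C_1y+C_2u+c_0\|\le1$ for all $y\in\mathcal Y(u)$, add a copy of the second LMI with $(\gamma,e,E)$ replaced by $(1,\ C_1Pz+C_2u+c_0,\ C_1B_w)$. The copy uses the same $t$ and its own multiplier. The proof of (b) applies unchanged, because $t=\|h(u)\|$ is the best choice for every copy.

### 4.4 Separate Noise Bounds

Let $N_p$ be the principal submatrix of $N$ corresponding to $v_p$.

**Theorem 13.** Consider P2 and assume (13).

(a) The function $F_2$ is finite and convex. A vector $y$ is the response to $u$ of some scenario if and only if there is an $\omega$ satisfying (4) with

$$\check v_p\in\mathcal C(N_p),\qquad\mathrm{col}(\check v_p,u,y)\in\mathcal C(N).\tag{15}$$

(b) Suppose that the problem data are rational and $R>0$. Given a rational $\epsilon\in(0,1)$, one can compute $u$ with $F_2(u)\le\min F_2+\epsilon$ in time polynomial in the bit size of the data and in $\log(1/\epsilon)$.

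*Proof.* (a) The set of scenarios does not depend on $u$, and in each scenario the response is affine in $u$. Thus $F_2$ is a supremum of convex functions. It is finite by Lemma 9 and the boundedness of the set (4).

We next show that $\pi(N)=d$ and $\pi(N_p)=d_p$. By (13), the principal submatrix of $N$ corresponding to $z$ is positive definite on the span of the first $d$ left singular vectors of $H_z$. Eigenvalue interlacing gives $\pi(N)\ge d$ and $\pi(N_p)\ge d-mT_e=d_p$.

For any scenario, Lemma 2 shows that $\mathcal S^\perp$ is $N$-nonpositive. Since $\mathcal S_p^\perp\times\{0\}\subseteq\mathcal S^\perp$, the subspace $\mathcal S_p^\perp$ is $N_p$-nonpositive. A scenario exists, so Lemma 3(a) gives $\pi(N)\le d$ and $\pi(N_p)\le d_p$. Lemma 3(b) then shows that every response satisfies (15).

Conversely, let (15) hold and put $\check v=\mathrm{col}(\check v_p,u,y)$. By Lemma 3(b), there is an $N_p$-nonpositive subspace $\mathcal K_p$ of codimension $d_p$ orthogonal to $\check v_p$. By Lemma 3 again, the largest dimension of an $N$-nonpositive subspace of $\check v^\perp$ is $q-d$. Hence $\mathcal K_p\times\{0\}$ extends within $\check v^\perp$ to an $N$-nonpositive subspace $\mathcal K$ of that dimension.

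The subspace $\mathcal S=\mathcal K^\perp$ has dimension $d$, contains $\check v$ and lies in $\mathcal K_p^\perp\times\mathbb R^{(m+p)T_e}$. By Lemma 2, it contains $\mathrm{range}(H-W)$ for some $W$ satisfying (5). By Lemma 9, its projection into $\mathcal K_p^\perp\times\mathbb R^{mT_e}$ is injective, hence bijective. So $(\mathcal S,\omega)$ is a scenario with response $y$.

(b) We use two published results.

- Real solvability of a fixed number of quadratic equations with rational coefficients is decidable in polynomial time, for any number of unknowns (Grigoriev and Pasechnik, 2005, Theorem 1.2 and Corollary 1.6, extending Barvinok, 1993).
- A convex function on $\mathbb R^k$, given by an oracle that evaluates it to any requested accuracy, can be minimized over a ball to accuracy $\epsilon$ in oracle-polynomial time (Grötschel et al., 1988, Theorem 4.3.13).

Fix rational $u$ and $\gamma$. By (a), a response of cost at least $\gamma$ exists exactly when a rational system of linear equations and four quadratic inequalities is solvable. The inequalities are (4), the two in (15), and $\mathrm{LQTE}(u,y)\ge\gamma$. After eliminating the linear equations and adding four squared slack variables, the first result decides this in polynomial time.

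The number $\sigma_d(H_z)^2-\rho^2\|\Gamma\|^2$ is a nonzero eigenvalue of the rational matrix $H_zH_z^\top\otimes I-I\otimes\rho^2\Gamma\Gamma^\top$. Standard root bounds therefore bound $\log\kappa$ by a polynomial in the bit size. Lemma 9 and (4) now give an upper bound on $F_2(u)$ of polynomial bit size. Bisection on $\gamma$ thus evaluates $F_2(u)$ to any accuracy in polynomial time.

Since $R>0$, minimizers exist and satisfy $\|u\|^2\le F_2(0)/\lambda_{\min}(R)$. Apply the second result on a ball whose radius exceeds this bound on $\|u\|$ by at least one. ∎

Unlike Theorem 10, this result does not provide a single SDP, and the algorithm is mainly of theoretical interest.

### 4.5 Time-invariant Models

The *LTI version* of P1 or P2 allows only subspaces $\mathcal S$ that are the length-$L$ trajectory spaces of observable systems (1) of order $n$ and lag at most $T_{\rm ini}$. If $T_e=1$ and $pT_{\rm ini}=n$, this changes nothing: every predictor is then an autoregressive recursion, whose observer form has order $n$. In general, the restriction makes the problems hard.

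We use a matrix problem of Procrustes type. Such problems are known to be NP-hard (Shu, 2026; see also arXiv:2612.06647), and we claim no novelty for that fact. The next lemma supplies the explicit gap that our reduction needs.

Take a simple graph on $m\ge2$ vertices with adjacency entries $\chi_{ij}\in\{0,1\}$. Let $\nu$ be the least number of edges left uncut by a bipartition. Computing $\nu$ is NP-hard (Garey et al., 1976). Define

$$\varepsilon=\frac1{16m^5},\qquad G=\mathrm{diag}(1,\dots,m),\qquad b_{ij}=|i^2-j^2|,\qquad(C_0)_{ij}=\frac{\varepsilon b_{ij}\chi_{ij}}{2ij},$$

$$c=\sum_ii^4+\|C_0\|_F^2+\frac{\varepsilon^2}2\sum_{i,j}\chi_{ij},\qquad\phi=\max_{\|X\|\le1}\|GXG+C_0\|_F^2.$$

**Lemma 14.** We have $\phi\le c$ and $|(c-\phi)/\varepsilon^2-\nu|\le1/4$.

*Proof.* By convexity, the maximum is attained at an orthogonal matrix. For orthogonal $X$, the identity $2i^2j^2=i^4+j^4-b_{ij}^2$ gives

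$$\|GXG+C_0\|_F^2=c-\varepsilon^2\psi(X)^2,\qquad\psi(X):=\Big(\tfrac12\sum_{i,j}(b_{ij}X_{ij}/\varepsilon-\chi_{ij})^2\Big)^{1/2}.$$

On all $m\times m$ matrices, $\psi$ is $(m^2/\varepsilon)$-Lipschitz in the Frobenius norm. Let $\psi_*$ be its minimum over orthogonal matrices. Then $\phi=c-\varepsilon^2\psi_*^2$ and $\psi_*\le\psi(I)\le m/\sqrt2$.

*Upper bound.* Let $S=\mathrm{diag}(s_i)$, with $s_i=\pm1$, encode an optimal cut. Put $T_{ij}=\varepsilon/b_{ij}$ on cut edges and $T_{ij}=0$ elsewhere. Then $\psi(S+T)=\sqrt\nu$, $\|T\|_F\le m\varepsilon$, and $ST$ is skew-symmetric. The orthogonal matrix $Se^{ST}$ is within $\|T\|_F^2/2$ of $S+T$ in the Frobenius norm. Hence $\psi_*\le\sqrt\nu+m^4\varepsilon$.

*Lower bound.* Let $X$ attain $\psi_*$. Since $\psi(X)\le\psi(I)$ and $b_{ij}\ge3$ for $i\ne j$, the triangle inequality bounds the Frobenius norm of the off-diagonal part of $X$ by $m\varepsilon$. Now let $S=\mathrm{diag}(s_i)$ hold the signs of the entries $X_{ii}$, and put $V=X-S$. From $1-|X_{ii}|\le\sum_{j\ne i}X_{ij}^2$ we obtain $\|V\|_F\le2m\varepsilon$.

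Because $XX^\top=I$, the matrix $X'=X+\frac12VV^\top S$ satisfies $X'S+SX'^\top=2I$. Thus $X'_{ij}=-X'_{ji}$ whenever $i\ne j$ and $s_i=s_j$. Each edge left uncut by $S$ therefore contributes a term of the form $\frac12\big((x-1)^2+(x+1)^2\big)\ge1$ to $\psi(X')^2$. So $\psi(X')\ge\sqrt\nu$. As $\|X'-X\|_F\le2m^2\varepsilon^2$, we get $\psi_*\ge\sqrt\nu-2m^4\varepsilon$.

The two bounds give $|\psi_*^2-\nu|\le2m^4\varepsilon\cdot2m=1/4$. ∎

**Theorem 15.** Fix a rational $\rho\in(0,1)$. When the dimensions are part of the input, it is NP-hard to compute the optimal value of the LTI version of P1, or of P2, to within $2^{-12}m^{-10}$. This holds even if $n=0$, $Q,R>0$ and (13) is satisfied, and whether or not $W$ is required to have Hankel structure.

*Proof.* Take $T_{\rm ini}=1$, $T_e=m$ and the static plant with outputs $y^a=0\in\mathbb R^m$ and $y^b=u$. The historical input consists of the $m$ unit vectors, separated and surrounded by blocks of $L-1$ zero samples. Its Hankel matrix $U$ of depth $L$ satisfies $UU^\top=I$. Let the recorded outputs be those of the plant, let $v_p=0$, and let $\Gamma$ be the coordinate embedding of the $y^a$ entries of a window. For P2, let (4) be the unit ball. Then $\eta\ge1-\rho>0$.

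A static model fits the record only if it has the form $y^a=\rho Xu$, $y^b=u$. The nonzero rows of the required noise are $-\rho(I\otimes X)U$. This matrix has Hankel structure and norm $\rho\|X\|$, so the consistent models are exactly those with $\|X\|\le1$. Arranging the samples of the horizon as the columns of $m\times m$ matrices, we have $y^a=\rho Xu+\delta$. In P2, $\delta=0$. In P1, $\|\delta\|_F\le1$, and $\delta=0$ is admissible for every such $X$.

Put $\tau=48mc/\varepsilon^2$, $\beta=m/\tau$ and $u^\circ=\tau G/\rho$. Choose

$$Q=\mathrm{diag}(G^2/\tau^2,\ I/2),\qquad R=I/2,\qquad r^a=-\tau G^{-1}C_0,\qquad r^b=2u^\circ.$$

These data have polynomial bit size, and

$$\mathrm{LQTE}-\|u^\circ\|_F^2=\big\|GXG+C_0+\tau^{-1}G\big(\rho X(u-u^\circ)+\delta\big)\big\|_F^2+\|u-u^\circ\|_F^2.$$

At $u=u^\circ$, the worst case of the right side is at most $(\sqrt\phi+\beta)^2$. For any $u$, put $s=\|u-u^\circ\|_F$, and take $\delta=0$ and an $X$ attaining $\phi$. The right side is then at least
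$$\phi-2\beta s\sqrt\phi+s^2\ge(1-\beta^2)\phi.$$

Hence the optimal value differs from $\phi+\|u^\circ\|_F^2$ by at most $3\beta c=\varepsilon^2/16$. By Lemma 14, knowing the optimal value to within $\varepsilon^2/16=2^{-12}m^{-10}$ determines the integer $\nu$ to within $3/8$, and therefore exactly. ∎

## 5. Numerical Example

The following example can be checked by hand. Take $n=m=p=T_{\rm ini}=T_e=1$, so that $v=\mathrm{col}(u_{-1},y_{-1},u,y)$, $d=3$, and every predictor is an LTI model. Let

$$H=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\0&1&1\end{bmatrix},\qquad\Gamma=\begin{bmatrix}0&0\\1&0\\0&0\\0&1\end{bmatrix},\qquad\rho^2=\tfrac12,\qquad v_p=0.$$

The three recorded experiments fit $y_k=y_{k-1}+u_k$, but all output measurements may be noisy. Condition (13) holds. The matrix $N$ is invertible, so (7) reads $1+\rho^2v^\top N^{-1}v\ge0$, that is,

$$(y-u)^2\le3+\tfrac32u^2.$$

For $Q=1$, $R=0$ and $r=10$, we obtain
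$$F_1(u)=\Big(|u-10|+\sqrt{3+\tfrac32u^2}\Big)^2.$$
The optimum is $u^*=2$, with cost $121$. The worst-case output $y=-1$ is produced by the model $y_k=2y_{k-1}$ and the noise

$$[\Delta\ \ \delta]=\tfrac15\begin{bmatrix}-2\\1\end{bmatrix}\begin{bmatrix}0&-\sqrt2&\sqrt2&-1\end{bmatrix},$$

which has norm one.

Treating the historical data as exact, by setting $\rho=0$, gives $u=10$ and a certified cost of $2$. The actual worst-case cost of that input is $153$, which exceeds the worst-case cost $F_1(0)\approx137.6$ of applying no input.

## 6. Conclusion

For plants of known order, non-conservative tracking design does not require noiseless historical data when the worst case is taken over multi-step predictors. A joint noise bound gives an exact SDP whenever the feasible outputs are bounded. Separate bounds give a polynomial-time algorithm under (13) and $R>0$. Unless P = NP, no polynomial-time method computes the optimal value over LTI models in general. We leave open whether P2 has an exact SDP of polynomial size, and whether the LTI versions remain hard for single-input single-output plants.
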